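# Feature Selection with Guarantees for Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a decision tree to a minimal support set can increase its size and its height exponentially. We give a deterministic polynomial-time feature selection that controls the number of features and the height together. Suppose that $m$ examples in two classes, of VC dimension $v$, are classified exactly by a tree with $k$ features, $c$ distinct cuts and height $d$. We find an exact tree with $O(k\min\{\log m,\ v\log(2vc)\})$ features and height $O(d\min\{\log m,\ v\log(2d)\log(2vd)\})$. For fixed $v$, its size is polynomial in $c$. Conversely, if $\mathrm{FPT}\ne\mathrm{W}[1]$, then on unrestricted binary data no deterministic polynomial-time algorithm can discard even one feature without risking an exponential loss.

## 1 Approximation

A *classification instance* (CI) $E$ consists of $m$ examples, each positive or negative, and a set $F$ of $n$ features. A feature $f$ gives an integer $f(e)$ to every example $e$. A pair or set of examples is *mixed* if both classes occur in it. A set $S\subseteq F$ is a *support set* if every mixed pair differs on some feature of $S$. We assume that $E$ is mixed and that $F$ is a support set.

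A *cut* is a pair $t=(f,\theta)$, where $\theta$ is a value of $f$ other than the largest. We put $t(e)=1$ if $f(e)>\theta$ and $t(e)=0$ otherwise. There are fewer than $nm$ cuts, and a binary feature has at most one.

A *decision tree* (DT) *for $E$* tests a cut at each inner node and sends every example to a leaf of its own class. Its *size* is its number of inner nodes, and its *height* is the largest number of inner nodes on a path from the root. It has *profile* $(k,c,d)$ if it uses $k$ features and $c$ distinct cuts and has height $d$. Thus $k\le c<2^d$, and $c=k$ for binary features. We write $dts(E,S)$ and $dth(E,S)$ for the least size and height of a DT for $E$ with features in $S$. Both are infinite if $S$ is not a support set, and we omit $S$ when $S=F$.

The *VC dimension* $v\geq1$ of $E$ is the largest number of cuts on which the examples take all $2^v$ patterns. By the Sauer–Shelah lemma, they take at most $(N+1)^v$ patterns on any $N$ cuts. Logarithms and entropies are in base 2, except for $\ln$.

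The note [1] shows that the best DT on a minimal support set can be exponentially worse than the best DT, in size and in height (see also [10, 16]). Its instances contain a full cube, so their VC dimension is as large as possible. For height, the gap is present even when $v=1$. For $j\in[k]$, take a negative example $a_j$ and a positive example $b_j$. Let $f_i$ be 1 only on $b_i$, and let $f_i'$ be 1 on $a_j$ and $b_j$ exactly when $j\le i$. The only minimal support set is $\{f_1,\dots,f_k\}$ and it requires height $k$, whereas binary search gives height $\lceil\log k\rceil+1$.

This leaves the question of whether some other efficient choice of features keeps a good tree. We prove three results.

- In polynomial time one can approximate the number of features and the height of every DT simultaneously (Theorem 9). A single ranking of the features serves all budgets (Corollary 10). The factors are $O(\log m)$ in general, and have bounds independent of $m$ and $n$ when $v$ is bounded.
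- If $\mathrm{FPT}\ne\mathrm{W}[1]$, then on unrestricted binary data every deterministic polynomial-time method that discards a feature suffers almost the whole exponential gap (Theorem 13).
- Under the same assumption, a hereditary class of binary data admits feature selection with a loss polynomial in the optimum exactly when its VC dimension is bounded (Theorem 14).

Earlier guarantees treat one criterion at a time. Small support sets can be found by greedy set cover, or by the method of Brönnimann and Goodrich [5] for binary data of bounded VC dimension. The example above shows that they need not support a low tree. The greedy algorithms of Moshkov and of Arkin et al. [3] approximate the height within $O(\log m)$ (see [6]), with no guarantee on the number of features. Heuristic feature reduction is used to scale up DT solvers [17, 19], and two-stage submodular maximization [4] is a non-adaptive analogue of our problem. We know of no earlier polynomial-time algorithm that approximates both criteria together.

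### 1.1 For the Number of Features

Fix integers $1\le k\le c\le m$ and $1\le d\le m$, and put
$$L=\min\{\log m,\ v\log(2vc)\}.$$
We write $t\in f$ when $t$ is a cut of $f$. The program $P(k,c,d)$ has variables $0\le x_f\le1$ and $0\le y_{e,t}\le w_t$. For every example $e$ and feature $f$, it requires
$$\sum_{f'} x_{f'}\le k,\qquad \sum_t w_t\le c,\qquad \sum_t y_{e,t}\le d,\qquad \sum_{t\in f}w_t\le c\,x_f,\qquad \sum_{t\in f}y_{e,t}\le d\,x_f .$$
For every mixed pair $e,e'$, it requires
$$\sum_f\min\{x_f,\ z_f(e,e')\}\ge1,\qquad\text{where}\quad z_f(e,e')=\sum_{t\in f:\ t(e)\ne t(e')}\min\{y_{e,t},y_{e',t}\}.\tag{1}$$
With auxiliary variables for the minima, this is a linear program of polynomial size. Its $y$-part is the classical adversary bound from query complexity [2, 13], to which we add budgets for features and cuts.

If a DT for $E$ has profile $(k,c,d)$, then $P(k,c,d)$ is feasible. Let $x$ and $w$ indicate the features and cuts of the tree, and let $y_{e,\cdot}$ indicate the cuts on the path of $e$. The node where the paths of $e$ and $e'$ separate gives (1).

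We now define a discrete form of a solution. A *scheme* consists of:

- a set $\Omega$ of *positions*, each labelled by a cut, where $\omega(e)$ denotes the value on $e$ of the label of $\omega$;
- a partition of $\Omega$ into *blocks*, such that the labels in each block belong to one feature;
- a set $C_e\subseteq\Omega$ for every example $e$;
- for every mixed pair $e,e'$, a set $W_{ee'}\subseteq C_e\cap C_{e'}$ of positions $\omega$ with $\omega(e)\ne\omega(e')$.

We call $\Omega$, the $C_e$ and the $W_{ee'}$ the *listed sets*, and give them the *loads* $c$, $d$ and $1$ respectively. The scheme has *order* $\tau$ and *slack* $\rho$ if the following hold.

1. There are at most $\rho k\tau$ blocks.
2. A listed set of load $u$ has at most $\rho u\tau^2$ positions, and at most $\rho u\tau$ in any one block.
3. Every $W_{ee'}$ has at least $\tau^2/\rho$ positions.

► **Lemma 1.** *Given a solution of $P(k,c,d)$ and an integer $\tau\ge nm$, one can construct a scheme of order $\tau$ and slack 4 in time polynomial in $\tau$ and the input.*

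**Proof.** For each $f$ with $x_f>0$, create $\lceil\tau x_f\rceil$ blocks. Each receives $\lceil\tau w_t/x_f\rceil$ positions labelled $t$, for every $t\in f$. The first $\lceil\tau y_{e,t}/x_f\rceil$ of these go into $C_e$.

There are at most $\tau k+n\le2k\tau$ blocks. Let $n_f$ be the number of cuts of $f$, so that $\sum_fn_f\le\tau$. A block of $f$ contains at most $\tau d+n_f\le2d\tau$ positions of $C_e$. Moreover,
$$|C_e|\le\sum_{f:\,x_f>0}(\tau x_f+1)\Big(\frac{\tau}{x_f}\sum_{t\in f}y_{e,t}+n_f\Big)\le\tau^2d+\tau^2+\tau nd+\tau\le4d\tau^2 .$$
The same calculation with $w$ and $c$ applies to $\Omega$.

Let $e,e'$ be a mixed pair. Each block of $f$ has at least $\tau z_f(e,e')/x_f$ positions of $C_e\cap C_{e'}$ that distinguish the pair. Take $\tau$ of them from each block, or all of them if there are fewer. By (1), this gives at least $\tau^2$ positions. Let $W_{ee'}$ consist of exactly $\tau^2$ of them. ◀

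We lower the order by repeated halving, as in the construction of $\varepsilon$-approximations in discrepancy theory [7]. The next lemma is a standard tool of that theory.

► **Lemma 2.** *Given $R$ rational vectors in $[0,1]^N$ and a rational $0<\varepsilon\le1/2$, one can find in polynomial time a set $I\subseteq[N]$ with the following property. For every given vector $a$ and every $U\ge\ln(2R)/\varepsilon^2$,*

- *if $\sum_{i\in[N]}a_i\le U$, then $\sum_{i\in I}a_i\le(1+2\varepsilon)U/2$;*
- *if $\sum_{i\in[N]}a_i\ge U$, then $\sum_{i\in I}a_i\ge(1-2\varepsilon)U/2$.*

**Proof.** For independent uniform signs $\chi_i$, each of the $2R$ products $\prod_i(1+\varepsilon a_i\chi_i)$ and $\prod_i(1-\varepsilon a_i\chi_i)$ is positive and has expectation 1. Fix the signs one at a time without increasing the conditional expectation of the sum of these products. At the end, each product is at most $2R$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
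$$\Big|\sum_ia_i\chi_i\Big|\le\varepsilon\sum_ia_i+\frac{\ln(2R)}{\varepsilon}\le\varepsilon\sum_ia_i+\varepsilon U.$$
Both claims follow for $I=\{i:\chi_i=1\}$. ◀

► **Lemma 3.** *Consider a scheme of order $\tau\ge1$ and slack $\rho\in[4,8]$, on whose positions the examples take $M$ patterns. Let $R=9k\tau M^2$, and let $0<\varepsilon\le1/4$ be a rational with $\varepsilon^2\tau\ge256\ln(2R)$. Then one can compute in polynomial time a scheme of order $\tau/2$ and slack $\rho/(1-2\varepsilon)^2$.*

**Proof.** Examples with the same pattern have the same class, because no $W_{ee'}$ is empty. Choose one representative for each pattern, and let $\bar e$ be the representative of $e$. Replacing $C_e$ by $C_{\bar e}$ and $W_{ee'}$ by $W_{\bar e\bar e'}$ preserves all the requirements. Now there are at most $1+M+M^2/4\le M^2$ listed sets to consider. We apply Lemma 2 twice, each time to at most $R$ vectors and with values $U\ge\tau/256$.

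First we halve the positions. The vectors are the indicators of the listed sets and of their intersections with each block. Keep only the chosen positions. The upper bounds in condition 2 are multiplied by $(1+2\varepsilon)/2$, and the lower bound in condition 3 by $(1-2\varepsilon)/2$.

Next we halve the blocks. One vector is the all-ones vector, whose sum is at most $\rho k\tau$. For each listed set $A$ of load $u$, we also take the vector with entry $|A\cap B|/(\rho u\tau)\le1$ at block $B$. Its sum is at most $(1+2\varepsilon)\tau/2$. If $A=W_{ee'}$, its sum is also at least $(1-2\varepsilon)\tau/(2\rho^2)\ge\tau/256$. Keep only the chosen blocks.

At most $(1+2\varepsilon)\rho k\tau/2$ blocks remain. A listed set has at most $(1+2\varepsilon)^2\rho u(\tau/2)^2$ positions, and at most $(1+2\varepsilon)\rho u\tau/2$ in one block. Finally, $|W_{ee'}|\ge(1-2\varepsilon)^2(\tau/2)^2/\rho$. The lemma follows from $1+2\varepsilon\le1/(1-2\varepsilon)$. ◀

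► **Theorem 4.** *If $P(k,c,d)$ is feasible, then a scheme of order $O(L)$ and slack 8 can be computed in polynomial time, without knowing $v$.*

**Proof.** Apply Lemma 1 with $\tau$ the least power of two that is at least $nm$. Then apply Lemma 3 repeatedly, each time taking for $\varepsilon$ the least power of two with $\varepsilon^2\tau\ge256\lceil\log(2R)\rceil$. Stop as soon as $\varepsilon>1/4$ or the next slack would exceed 8. The order remains a positive integer throughout.

Consider a step with $\tau=qL$ and $q\ge1$. We have $\log k\le L$ and $\log\tau\le L+\log q$. There are at most $8c\tau^2$ positions, so
$$\log M\le\min\{\log m,\ v\log(8cq^2L^2+1)\}=O(L\log(2q)).$$
Hence $\log(2R)=O(L\log(2q))$ and $\varepsilon=O\big(\sqrt{\log(2q)/q}\big)$.

Each step halves $q$. So for a large enough absolute constant $Q$, the values of $\varepsilon$ in the steps with $q\ge Q$ sum to at most $1/8$. During these steps the slack is at most $4/(1-4\sum\varepsilon)\le8$. Therefore the process does not stop before $\tau<QL$. ◀

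### 1.2 For Height

Fix a scheme of order $\tau$ and slack 8. It involves at most $8k\tau$ features, which need not include those of any good tree that we started from. We show that they still support a low tree. Put $\sigma=\tau^2/8$ and $D=64d$, so that
$$|C_e|\le D\sigma\qquad\text{and}\qquad|W_{ee'}|\ge\sigma .$$

Let $X$ be a mixed set of examples. A distribution $\mu$ on $X$ is *balanced* if it gives mass $1/2$ to each class. For such a $\mu$ and a position $\omega$, define
$$p_\mu(\omega)=\mu\{e:\omega\in C_e\},\qquad g_\mu(\omega)=\min_{b\in\{0,1\}}\mu\{e:\omega(e)=b\},\qquad a_\mu(\omega)=\frac1\sigma\max\Big\{0,\ p_\mu(\omega)-\frac1{8D}\Big\}.$$
For $Z\subseteq\Omega$, let $a_\mu(Z)=\sum_{\omega\in Z}a_\mu(\omega)$. Let $H_\mu(Z)$ be the entropy of the pattern on $Z$ of an example drawn from $\mu$. Then $a_\mu(Z)$ is convex in $\mu$, while $H_\mu(Z)$ is concave in $\mu$ and submodular in $Z$.

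Since $\sum_\omega p_\mu(\omega)\le D\sigma$, we have $a_\mu(\Omega)\le D$. For the same reason, $a_\mu$ is nonzero on at most $8D^2\sigma=D^2\tau^2$ positions.

► **Lemma 5.** *Every balanced $\mu$ satisfies $\max_\omega g_\mu(\omega)\ge1/(4D)$ and $\sum_\omega a_\mu(\omega)g_\mu(\omega)\ge1/16$.*

**Proof.** We omit the index $\mu$. Draw $e$ and $e'$ independently from $\mu$. Let $r(\omega)$ be the probability that $\omega\in C_e\cap C_{e'}$ and $\omega(e)\ne\omega(e')$. The pair is mixed with probability $1/2$, so $\sum_\omega r(\omega)\ge\sigma/2$.

Clearly $r(\omega)\le p(\omega)^2$. Also $r(\omega)\le2g(\omega)p(\omega)$, since one example must take the less likely value of $\omega$ and the other must have $\omega$ in its set. This gives $\sigma/2\le2D\sigma\max_\omega g(\omega)$, which is the first claim.

The positions with $p(\omega)\le1/(4D)$ contribute at most $D\sigma/(4D)=\sigma/4$ to $\sum_\omega r(\omega)$. Every other position has $p(\omega)\le2\sigma a(\omega)$, and hence $r(\omega)\le4\sigma a(\omega)g(\omega)$. The second claim follows. ◀

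We call a DT for $E$ a *scheme tree* if it uses only cuts that label positions and each of its leaves receives an example.

► **Lemma 6.** *A scheme tree of height $O(d\log m)$ can be computed in polynomial time.*

**Proof.** This is the usual greedy argument. At a node that receives a mixed set $X$, let $\mu$ be the balanced distribution that is uniform within each class of $X$. Test a position with $g_\mu(\omega)\ge1/(4D)$. If a child loses fractions $\alpha$ and $\beta$ of the two classes, then $(\alpha+\beta)/2\ge1/(4D)$. So the number of mixed pairs is multiplied by $(1-\alpha)(1-\beta)\le\exp(-1/(2D))$. The height is therefore at most $4D\ln m+1$. ◀

To remove the dependence on $m$, we measure entropy only on the few positions where $a_\mu$ is nonzero. These positions depend on $\mu$, so the potential below optimizes over $\mu$ and the positions together. Let
$$h=\big\lceil\min\{\log m,\ v\log(D^2\tau^2+1)\}\big\rceil,\qquad J=\lceil\log(32D)\rceil,\qquad\lambda_j=\frac{2^j}{32h}\quad(0\le j\le J).$$
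The support of $a_\mu$ has entropy at most $h$, and $\lambda_J\ge D/h$. Define
$$\Phi(\mu)=\sum_{j=0}^{J-1}\ \max_{Z\subseteq\Omega}\big(a_\mu(Z)-\lambda_jH_\mu(Z)\big),\qquad G(X)=\min\{\Phi(\mu):\mu\text{ is balanced on }X\}.$$
The function $\Phi$ is convex, and $0\le G(X)\le JD$.

► **Lemma 7.** *For every mixed set $X$ there is a position $\omega$, not constant on $X$, with the following property. For each $b\in\{0,1\}$, the set $X_b=\{e\in X:\omega(e)=b\}$ either is not mixed or satisfies $G(X_b)\ge G(X)+1/(64h)$.*

**Proof.** For a balanced $\mu$ on $X$ and a distribution $\nu$ on tuples $(Z_0,\dots,Z_{J-1})$ of subsets of $\Omega$, put
$$\Psi(\mu,\nu)=\mathbb E_\nu\sum_{j<J}\big(a_\mu(Z_j)-\lambda_jH_\mu(Z_j)\big).$$
This function is continuous, convex in $\mu$ and linear in $\nu$, and $\max_\nu\Psi(\mu,\nu)=\Phi(\mu)$. By the minimax theorem it has a saddle point $(\mu,\nu)$, which we fix. Thus $\mu$ minimizes $\Psi(\cdot,\nu)$, with value $G(X)$. Moreover, in every tuple in the support of $\nu$, each $Z_j$ maximizes $a_\mu(Z)-\lambda_jH_\mu(Z)$. We omit the index $\mu$ for this distribution, and let
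$$\Lambda(\omega)=\sum_{j:\ \omega\in Z_j}\lambda_j .$$

First we show that every tuple in the support of $\nu$ satisfies
$$\sum_\omega\frac{a(\omega)}{\lambda_0+\Lambda(\omega)}\le2h.\tag{2}$$
Let $I_0$ be the support of $a$, and let $I_{j+1}=I_j\cap Z_j$ for $j<J$. A position in $I_j$ lies in $Z_0,\dots,Z_{j-1}$, so it has $\lambda_0+\Lambda(\omega)\ge\lambda_j$. Comparing the maximizer $Z_j$ with $Z_j\cup I_j$, and then using submodularity, gives
$$a(I_j\setminus I_{j+1})\le\lambda_j\big(H(Z_j\cup I_j)-H(Z_j)\big)\le\lambda_j\big(H(I_j)-H(I_{j+1})\big).$$
Divide by $\lambda_j$ and sum over $j<J$. The left side of (2) is then at most $H(I_0)+a(I_J)/\lambda_J\le2h$.

Next we choose the position. By Jensen's inequality, (2) remains true with $\mathbb E_\nu\Lambda(\omega)$ in place of $\Lambda(\omega)$. Together with Lemma 5, this gives a position $\omega$ with $g(\omega)\big(\lambda_0+\mathbb E_\nu\Lambda(\omega)\big)\ge1/(32h)$. Since $g(\omega)\lambda_0\le1/(64h)$, we obtain
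$$g(\omega)\,\mathbb E_\nu\Lambda(\omega)\ge\frac1{64h}.\tag{3}$$
In particular $g(\omega)>0$, so $\omega$ is not constant on $X$.

Finally, suppose that $X_b$ is mixed. Let $\mu'$ be any balanced distribution on $X_b$, and let $\mu''=(\mu+\mu')/2$. Draw an example from $\mu$ or from $\mu'$ according to a fair coin. The quantity
$$H_{\mu''}(Z)-\tfrac12H_\mu(Z)-\tfrac12H_{\mu'}(Z)$$
is the mutual information between the coin and the pattern on $Z$, so it is nonnegative. If $\omega\in Z$, it is at least $g(\omega)/2$. Indeed, with probability at least $g(\omega)/2$ the pattern shows that $\omega(e)\ne b$, and this determines the coin. Using also the convexity of $a_\mu(Z)$ in $\mu$, we get
$$G(X)\le\Psi(\mu'',\nu)\le\tfrac12G(X)+\tfrac12\Psi(\mu',\nu)-\tfrac12\,g(\omega)\,\mathbb E_\nu\Lambda(\omega).$$
By (3), $\Phi(\mu')\ge\Psi(\mu',\nu)\ge G(X)+1/(64h)$. Minimizing over $\mu'$ proves the lemma. ◀

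► **Lemma 8.** *A scheme tree of height $O\big(vd\log(2d)\log(2d\tau)\big)$ can be computed in polynomial time.*

**Proof.** We use a standard consequence of the ellipsoid method [11, Section 4.3]. Suppose that a convex function on an explicitly given rational polytope has a known bound and can be evaluated to any precision in polynomial time. Then its minimum can be approximated to any precision in polynomial time.

For fixed $\mu$ and $j$, the set function $\lambda_jH_\mu-a_\mu$ is submodular. Its minimum equals the minimum of its Lovász extension on $[0,1]^\Omega$, which is convex. Hence $\Phi$ can be evaluated to any precision. A second application, on the polytope of balanced distributions, approximates $G(X)$ within $1/(256h)$.

Build the tree from the root. At a node that receives a mixed set $X$, consider the positions that are not constant on $X$. Test one that maximizes the smaller of the approximate values of $G(X_0)$ and $G(X_1)$, where a set that is not mixed has value $\infty$. The tree has fewer than $m$ inner nodes.

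By Lemma 7, the true value of $G$ grows by at least $1/(128h)$ from an inner node to an inner child. The height is thus at most $128hJD+1$, which is the stated bound. Since $v$ is not known, we run the construction with every value $h\in\{1,\dots,\lceil\log m\rceil\}$ and keep the lowest tree. ◀

► **Theorem 9.** *There is a deterministic polynomial-time algorithm that, given a CI $E$ with $m$ examples and VC dimension $v$, returns a list of DTs for $E$ with the following property. Let $T^*$ be any DT for $E$, let $(k,c,d)$ be its profile, and let $L=\min\{\log m,\ v\log(2vc)\}$. Then some tree in the list has, simultaneously,*

1. *$O(kL)$ features;*
2. *height $O\big(d\cdot\min\{\log m,\ v\log(2d)\log(2vd)\}\big)$;*
3. *size at most $\big(O(cL^2)\big)^v$.*

*All hidden constants are absolute.*

**Proof.** For every triple with $1\le k\le c\le m$ and $1\le d\le m$ for which $P(k,c,d)$ is feasible, compute the scheme of Theorem 4. Add to the list the lower of the two trees given by Lemmas 6 and 8.

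We may assume that every leaf of $T^*$ receives an example, since removing useless tests does not increase $k$, $c$ or $d$. Then the profile of $T^*$ is one of the triples considered, and its scheme has order $\tau=O(L)$.

The resulting tree uses at most $8k\tau$ features, which gives the first bound. Since $c<2^d$, we have $\tau=O(v(d+\log(2v)))$, and hence $\log(2d\tau)=O(\log(2vd))$. This gives the second bound. Examples in different leaves have different patterns on the at most $8c\tau^2$ positions. So there are at most $(8c\tau^2+1)^v$ leaves, which gives the third bound. ◀

► **Corollary 10.** *Given a CI $E$, one can compute in polynomial time a single ordering of its features with the following property. For every DT for $E$ with profile $(k,c,d)$, the set $S$ of the first $O(kL)$ features satisfies*
$$dth(E,S)=O\big(d\cdot\min\{\log m,\ v\log(2d)\log(2vd)\}\big).$$

**Proof.** For $i=0,\dots,\lceil\log n\rceil$, let $T_i$ be a lowest tree in the list among those with at most $2^i$ features, if there is one. List the features of $T_0,T_1,\dots$ in this order without repetitions, followed by all others. Suppose that the tree promised by Theorem 9 has $K$ features, and let $i=\lceil\log K\rceil$. Then $T_i$ is at most as high as that tree, and its features are among the first $2^{i+1}\le4K$. ◀

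These results apply to the setting of [10, 16], where every mixed pair differs in at most $\delta_{\max}$ features and the domains are arbitrary. Any two examples then differ in at most $2\delta_{\max}$ features. Cuts on which all patterns occur belong to distinct features, so $v\le2\delta_{\max}$.

Unless $\mathrm P=\mathrm{NP}$, the factor $\log m$ and the linear factor $v$ cannot be avoided in either of the first two bounds of Theorem 9. The reduction of [16] turns a Hitting Set instance into a binary CI with one positive all-zero example and one negative example for each set. Both the least number of features and the least height equal the size of a smallest hitting set. This is NP-hard to approximate within $(1-\varepsilon)\ln m$ [9]. For sets of fixed size $r\ge3$, where $v\le r$, it is NP-hard to approximate within $r-1-\varepsilon$ [8].

For large domains, the factor $\log c$ in the first bound is needed even when $v=1$. Given a Set Cover instance on $[u]$, take a negative example $a_j$ and a positive example $b_j$ for each $j\in[u]$. Each set becomes a feature $f$ with $f(a_j)=2j$. We put $f(b_j)=2j+1$ if the set contains $j$, and $f(b_j)=2j$ otherwise. All cuts are nested, so $v=1$. The support sets are the covers, and each of them admits a tree with $c<2u$.

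We do not claim that the factor $\log(2d)\log(2vd)$ or the size bound is optimal.

### 1.3 For Unbounded Dimension

We now show that, without a bound on $v$, the exponential gaps of [1] are not specific to minimal support sets. We start from the following result of Lin [14, Lemma 3.9], which builds on [12]. An instance of $\kappa$-Clique with $N$ vertices can be turned in polynomial time into a family $V$ of subsets of a nonempty universe $U$, with $|U|=\kappa^{O(1)}\log N$. The graph has a $\kappa$-clique if and only if at most $k=\binom\kappa2$ members of $V$ cover $U$. We call such a subfamily a *small cover*, and we assume $k\ge2$.

The next lemma is Lin's gap construction [14]. We include the proof because we need that a short hitting set *contains* a small cover.

► **Lemma 11.** *For every $q\geq1$, one can compute a nonempty family $\mathcal H$ of subsets of $V$, in time that is fixed-parameter tractable in $k+q$, such that*

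1. *every small cover meets all members of $\mathcal H$;*
2. *every $Y\subseteq V$ with $|Y|\le q$ that meets all members of $\mathcal H$ contains a small cover.*

**Proof.** By [15], one can compute within this time a family of maps $\varphi:V\to[q]$ such that every set of at most $q$ members of $V$ is mapped injectively by one of them. For each such $\varphi$ and each map $\psi:[q]^k\to U$, put into $\mathcal H$ the set
$$H_{\varphi,\psi}=\{A\in V:\text{ some }\alpha\in[q]^k\text{ has }\varphi(A)\text{ as an entry and }\psi(\alpha)\in A\}.$$
The number of maps $\psi$ is $(\kappa^{O(1)}\log N)^{q^k}$, which is at most $N$ times a computable function of $k$ and $q$.

Let $A_1,\dots,A_k$ cover $U$, with repetitions allowed, and let $\alpha=(\varphi(A_1),\dots,\varphi(A_k))$. Some $A_i$ contains $\psi(\alpha)$, so it lies in $H_{\varphi,\psi}$.

Now suppose that $|Y|\le q$ and that $Y$ contains no small cover. Choose $\varphi$ injective on $Y$. For each $\alpha$, at most $k$ members of $Y$ are mapped to entries of $\alpha$. Let $\psi(\alpha)$ be an element that they leave uncovered. Then $Y$ is disjoint from $H_{\varphi,\psi}$. ◀

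We combine $\mathcal H$ with the parity labelling used in [1]. Let $\ell=2^k-1$ and $q=2^\ell$, and let $K=\{f_0,f_1,\dots,f_\ell\}$. Let $B$ be a complete binary tree of height $k$ whose inner nodes test $f_1,\dots,f_\ell$, each exactly once.

For $V'\subseteq V$, we define a CI $E(V')$ with the binary features $K\cup V'$. An example is written $(z,A)$, where $z=(z_0,\dots,z_\ell)$ gives its values on $K$, and $A\subseteq V'$ is the set of its other features with value 1. It is positive exactly when $z$ has even weight. The examples are:

- $(z,\emptyset)$, for every $z$ of even weight with $z_0=0$;
- $(z,H\cap V')$, for every $z$ of odd weight with $z_0=0$ and every $H\in\mathcal H$;
- one example $(z,\emptyset)$ for each leaf of $B$, where $z_0=1$, and for $i\geq1$ we have $z_i=1$ exactly when the path to that leaf takes the 1-branch at $f_i$.

► **Lemma 12.** *The set $K$ is the only minimal support set of $E(V')$. Moreover, let $s=2^k+k$ and $d=k+1$.*

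1. *If $V'$ contains a small cover, then $dts(E(V'))\le s$ and $dth(E(V'))\le d$.*
2. *Otherwise, $dts(E(V'))>2^s/(4s)$ and $dth(E(V'))>2^{d-2}$.*

**Proof.** The class of an example depends only on $z$, so $K$ is a support set. The all-zero example and the example of the leftmost leaf of $B$ differ only on $f_0$. For $i\ge1$, the examples of the leftmost leaves below the two children of $f_i$ differ only on $f_i$. These pairs are mixed, so every support set contains $K$.

Suppose that $V'$ contains a small cover. Test $f_0$ first. If it is 1, continue with $B$. If it is 0, test the members of the cover in turn, and answer positive exactly when all of them are 0. By Lemma 11 this is a DT for $E(V')$. Its size is at most $1+\ell+k=s$ and its height is $d$.

Suppose that $V'$ contains no small cover, and let $T$ be a DT for $E(V')$. Consider the paths in $T$ of the $2^{\ell-1}$ positive examples $(z,\emptyset)$ with $z_0=0$.

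Assume first that one of these paths does not test some $f_i$ with $i\ge1$. Let $Y$ be the set of features of $V'$ that it tests, and let $z'$ be $z$ with $z_i$ flipped. For every $H\in\mathcal H$, the negative example $(z',H\cap V')$ must leave the path, so $Y$ meets $H$. By Lemma 11, $|Y|>q$. Hence both the size and the height of $T$ exceed $2^\ell$.

Otherwise, each of these paths tests all of $f_1,\dots,f_\ell$. Then the height is at least $\ell>2^{d-2}$. The paths end in distinct positive leaves and $T$ also has a negative leaf. So the size is at least $2^{\ell-1}=2^{s-k-2}>2^s/(4s)$. ◀

► **Theorem 13.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $g$ be a computable function and $r_0$ a constant. Consider inputs consisting of an integer $r\ge r_0$ and a binary CI $E$ that has more than $g(r)$ features and only one minimal support set. No deterministic algorithm running in time $g(r)(nm)^{O(1)}$ solves either of the following tasks.*

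1. *Given that $dts(E)\le r$, return a feature $f$ with $dts(E,F\setminus\{f\})\le2^r/(4r)$.*
2. *Given that $dth(E)\le r$, return a feature $f$ with $dth(E,F\setminus\{f\})\le2^{r-2}$.*

**Proof.** We use such an algorithm to decide $\kappa$-Clique by discarding candidates one at a time, in the manner of Selman's argument for selective sets [18]. Take $r=2^k+k$ for the first task and $r=k+1$ for the second. We may assume that $\kappa$ is large enough for $r\ge r_0$.

Start with $V'=V$. While $|V'|>g(r)$, run the algorithm on $E(V')$. If it returns a member of $V'$ within its time bound, delete that member from $V'$. If it does not, answer no. Once $|V'|\le g(r)$, search $V'$ exhaustively and answer yes exactly when it contains a small cover. The running time is fixed-parameter tractable in $\kappa$, and an answer yes is always correct.

Suppose that the current $V'$ contains a small cover. By Lemma 12, the input satisfies the promise of the task. The returned feature $f$ is not in $K$, because every support set contains $K$. Deleting $f$ gives $E(V'\setminus\{f\})$, up to repeated examples. By the guarantee on $f$ and the second part of Lemma 12, $V'\setminus\{f\}$ still contains a small cover. So if $V$ contains a small cover, the answer is yes. This gives $\mathrm{FPT}=\mathrm W[1]$, a contradiction. ◀

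Both bounds are nearly attained by keeping only the minimal support set. When it is unique, it can be found in polynomial time and every DT uses all of its features. For binary features it therefore supports a tree of size less than $2^r$ in the first task, and of height less than $2^r$ in the second.

A class $\mathcal C$ of 0/1 matrices is *hereditary* if it is closed under deleting and permuting rows and columns. A *CI over $\mathcal C$* has the rows of a matrix in $\mathcal C$ as its examples, with arbitrary classes, and the columns as its features.

► **Theorem 14.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. For a hereditary class $\mathcal C$, the following are equivalent.*

1. *The VC dimension of the matrices in $\mathcal C$ is bounded.*
2. *For some polynomial $p$, a deterministic polynomial-time algorithm finds, for every CI $E$ over $\mathcal C$, a set $S$ with $|S|\le p(dts(E))$ and $dts(E,S)\le p(dts(E))$.*
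3. *For some polynomial $p$ and computable function $g$, a deterministic polynomial-time algorithm finds, for every CI $E$ over $\mathcal C$, a set $S$ with $|S|\le g(dth(E))$ and $dth(E,S)\le p(dth(E))$.*

**Proof.** Suppose that the VC dimension is bounded, and compute the list of Theorem 9. Its smallest tree has size polynomial in $dts(E)$, so the features of that tree satisfy statement 2. Its lowest tree has height $O(d\log^2(2d))$, where $d=dth(E)$. A tree of height $d'$ has fewer than $2^{d'}$ features, so the features of the lowest tree satisfy statement 3.

Suppose that the VC dimension is unbounded. Then $\mathcal C$ contains the full cube of every dimension, and hence every matrix with distinct rows. After removing repeated examples, an algorithm as in statement 2 or 3 therefore applies to all binary CIs. We may assume that $p$ and $g$ are nondecreasing. When the optimum is at most $r$ and there are more than $p(r)$, respectively $g(r)$, features, return any feature outside $S$. Since $p(r)\le2^r/(4r)\le2^{r-2}$ for all large $r$, this contradicts Theorem 13. ◀
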